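# Hysteresis in robust penalized logistic regression: what the d.c. algorithm estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust penalized logistic regression (RPLR) truncates the logistic loss at a point $s\le 0$ and is fitted by the difference convex (d.c.) algorithm. Its justification rests on global minimizers, which the algorithm need not find. We determine what the algorithm itself estimates in nonparametric learning with first-order roughness penalties. The answer depends on the connected components of the level sets of the class probability. The fitted probability tends to one on a component of one level set if that component reaches a second, higher level. As a result, although the loss is Fisher consistent for every $s$, the computed classifier is Bayes consistent for all continuous class probabilities if and only if $s\le-\log 3$ or $s=0$. For the other values we find the exact worst-case excess error, which reaches about $0.28$, and show that probability estimation by weighted classifiers also fails. The effect takes of order $(n/\lambda)^{1/2}$ iterations to develop, where $\lambda$ is the tuning parameter. Stopping well before then restores consistency for every $s$.

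**Key words and phrases**

Bayes consistency; d.c. algorithm; early stopping; probability estimation; truncation

## 1. INTRODUCTION

Park & Liu (2011) introduced the RPLR to limit the effect of outliers on penalized logistic regression (PLR). They found the population minimizer of the truncated loss at each point $x$. It equals the logit of the class probability $P(x)$ when $P(x)$ lies in a certain window, and is infinite otherwise. Its sign is always that of the Bayes rule. Their three schemes for probability estimation are built on this description.

The RPLR criterion is not convex, and the fit one actually obtains is the output of the d.c. algorithm. In this article we ask whether that output estimates the population minimizer and, if not, what it does estimate.

There are two obvious guesses. The fit at $x$ might approach the global minimizer of the conditional risk at $x$, or it might approach the local minimizer reached by descent from the PLR fit. We show that both are wrong. Truncation begins where the classes are very unbalanced, and the penalty then carries it into neighbouring regions, a short distance at each iteration. The limit at $x$ therefore depends on values of $P$ far from $x$, even though the smoothing bandwidth tends to zero.

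For $-\log 3<s<0$, truncation can spread across the Bayes boundary. The algorithm can then turn a consistent starting classifier into one that is worse than a coin toss. The value $s=-\log 3$ recommended by Park & Liu is exactly the largest negative $s$ for which the algorithm is always consistent.

Section 2 reviews the RPLR and fixes the setting, and Section 3 discusses related work. Section 4 gives the limit of the algorithm and its consequences for classification and probability estimation. Section 5 treats early stopping. Examples and discussion follow in Sections 6 and 7. All proofs are in the Appendix.

## 2. ROBUST PENALIZED LOGISTIC REGRESSION

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\Omega\times\{\pm1\}$, where $\Omega=[0,1]^d$. We assume throughout that $X$ has a continuous positive density $\rho$ and that $P(x)=\Pr(Y=1\mid X=x)$ is continuous. Write $\sigma(u)=1/(1+e^{-u})$ and $l(u)=\log(1+e^{-u})$. For a fixed $s\in(-\infty,0]$, let $t=l(s)$ and $g_s=\min(l,t)$. The RPLR criterion is

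$$Q(f)=\sum_{i=1}^n g_s(y_if(x_i))+\frac{\lambda}{2}J(f). \tag{1}$$

The quantity $\varepsilon=(\lambda/n)^{1/2}$ acts as a bandwidth, and we assume $\varepsilon\to0$. All results hold for both of the following kernel models, in which the intercept is not penalized.

**Model 1 (smoothing spline).** Here $d=1$, $f$ ranges over the Sobolev space $H^1[0,1]$, and $J(f)=\int f'^2$. The kernel is $\min(x,x')$. We assume $\lambda/\log n\to\infty$.

**Model 2 (difference penalty).** Here $d$ is arbitrary, and $f$ is constant on each cell of a partition of $\Omega$ into cubes of side $\delta$. The penalty is $J(f)=\delta^{d-2}\sum\{f(v)-f(v')\}^2$, summed over unordered pairs of centres of cells that share a face. We assume $\delta/\varepsilon\to0$ and $n\delta^d/\log n\to\infty$.

The d.c. algorithm writes $g_s=l-(l-t)_+$ and linearizes the second term at the current fit. With $z_i=(1+y_i)/2$, the step in Equation (21) of Park & Liu (2011) becomes

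$$f_{m+1}=\arg\min_f\ \sum_{i=1}^n\left\{\log(1+e^{f(x_i)})-z_i^mf(x_i)\right\}+\frac\lambda2J(f), \tag{2}$$

where $z_i^m=\sigma(f_m(x_i))$ if $y_if_m(x_i)<s$, and $z_i^m=z_i$ otherwise. The minimizer exists and is unique once both classes are present. We start from $f_0=0$, so that $f_1$ is the ordinary PLR fit. Let $\hat P_m=\sigma(f_m)$, and let $\mathcal E(f)$ be the misclassification rate of $\operatorname{sign}(f)$ minus the Bayes rate.

The conditional risk at class probability $p$ is $W_p(u)=pg_s(u)+(1-p)g_s(-u)$. Let $H(p)=-p\log p-(1-p)\log(1-p)$. By Theorem 2 of Park & Liu (2011), the minimum of $W_p$ over $[-\infty,\infty]$ is the smallest of $pt$, $H(p)$ and $(1-p)t$. The corresponding minimizers are $-\infty$, $\operatorname{logit}p$ and $+\infty$. The ratio $H(p)/(1-p)$ increases strictly from $0$ to $\infty$ on $(0,1)$, so there is a unique $p_2\in(0,1)$ with

$$H(p_2)=(1-p_2)\,t. \tag{3}$$

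Put $p^*=\max(p_2,1/2)$. Define $P^*=1$ where $P>p^*$, $P^*=0$ where $P<1-p^*$, and $P^*=P$ where $1-p^*<P<p^*$. For later comparison, we record that global minimization behaves as this calculation suggests.

**Proposition 1.** *If $Q(\tilde f)\le\inf Q+o(n)$, then almost surely $\mathcal E(\tilde f)\to0$, and $\sigma(\tilde f)\to P^*$ in measure on the set where $P^*$ is defined.*

## 3. LITERATURE ON LOCAL SOLUTIONS

The d.c. algorithm (An & Tao, 1997) is the usual method for fitting truncated losses. The consistency results for these losses in Shen et al. (2003), Wu & Liu (2007) and Park & Liu (2011) concern global minimizers. The accompanying guarantees for the algorithm concern descent on a fixed sample.

Later work studies local solutions statistically. Fan, Xue & Zou (2014) showed that local linearization of a folded concave penalty finds the oracle estimator from a suitable start. Loh (2017) proved consistency of stationary points of robust regression criteria within a region of restricted curvature. Mei, Bai & Montanari (2018) matched empirical and population stationary points for smooth losses. Qi et al. (2019) proved convergence of suitable stationary solutions for nonsmooth composite d.c. models. These results concern vector parameters. They do not identify the solution selected in a nonparametric problem, where the conditional risk can have three local minima at each $x$. We know of no earlier result that does so for a truncated loss.

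The mechanism we use is known in other fields. In bistable reaction-diffusion equations, the state of lower potential invades the other (Fife & McLeod, 1977; Aronson & Weinberger, 1978). Stable interfaces sit where the two potentials balance (Angenent, Mallet-Paret & Peletier, 1987). Coding theory has a discrete counterpart, threshold saturation (Kudekar, Richardson & Urbanke, 2011; Yedla et al., 2014). We borrow the area condition and the construction of radial subsolutions from a one-dimensional profile. The cited theorems do not apply to (2), which has random coefficients, a discontinuous nonlinearity and stable states at infinity, so we give direct proofs. The two-level rule that emerges is the hysteresis thresholding that Canny (1986) designed for edge detection.

## 4. LIMIT OF THE D.C. ALGORITHM

### 4.1. Hysteresis Thresholding

Two levels govern the algorithm:

$$q=\sigma(-s)=1-e^{-t},\qquad r=\max(p_2,\,1-q). \tag{4}$$

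An observation of class $-1$ is truncated when its fitted probability exceeds $q$. Once truncation has started, it can spread through the region where $P>r$. Since $H(q)/(1-q)>t$, we have $p_2<q$ and $r\le q$. Since $H(1/2)=\log2$,

$$r<1/2\iff \log2<t<2\log2\iff-\log3<s<0. \tag{5}$$

Let $C^+$ be the union of the connected components of $\{P\ge r\}$ that meet $\{P\ge q\}$. Define $C^-$ in the same way from $1-P$. Let $U^+$ be the union of the components of $\{P>r\}\setminus C^-$ that meet $\{P>q\}$, and define $U^-$ symmetrically. When $r\ge1/2$, the set $C^-$ does not meet $\{P>r\}$, so its removal has no effect.

**Theorem 1.** *Let $K\subset\Omega$ be compact and let $\eta>0$. There is a constant $M$ such that, almost surely, the following hold for all large $n$.*

*(a) If $K\cap C^-=\emptyset$, then $\hat P_m\ge P-\eta$ on $K$ for all $m\ge1$. If $K\cap C^+=\emptyset$, then $\hat P_m\le P+\eta$ on $K$ for all $m\ge1$.*

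*(b) If $K\subset U^+$, then $\hat P_m\ge1-\eta$ on $K$ for all $m\ge M/\varepsilon$. If $K\subset U^-$, then $\hat P_m\le\eta$ on $K$ for all $m\ge M/\varepsilon$.*

The bounds are uniform in $m$, so they cover the algorithm run to convergence. They show that it estimates

$$P^\dagger(x)=\begin{cases}1,&x\in U^+,\\0,&x\in U^-,\\P(x),&x\notin C^+\cup C^-.\end{cases} \tag{6}$$

When $r\ge1/2$, this description is complete apart from ties at the four levels $r$, $q$, $1-r$ and $1-q$. For instance, suppose $P$ is continuously differentiable and none of these levels is a critical value of $P$ on $\Omega$ or on any of its faces. The implicit function theorem then shows that $C^\pm$ is the closure of $U^\pm$, and (6) applies almost everywhere. When $r<1/2$, the sets $C^+$ and $C^-$ may overlap, and (6) can leave a region undecided.

### 4.2. Bayes Consistency

Theorem 1 determines the worst-case error of the computed classifier at every truncation location.

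**Theorem 2.** *Almost surely,*

$$\limsup_{n\to\infty}\ \sup_{m\ge1}\mathcal E(f_m)\le(1-2r)_+. \tag{7}$$

*If $\min P>r$ and $\max P>q$, there is a constant $M$ such that, almost surely for all large $n$, $f_m>0$ on all of $\Omega$ for every $m\ge M/\varepsilon$. Consequently, if $m_n\varepsilon\to\infty$, the bound (7) is sharp for $f_{m_n}$, and $f_{m_n}$ is Bayes consistent for every continuous $P$ if and only if $s\le-\log3$ or $s=0$.*

The bound is largest when $p_2=1-q$. This occurs at $s\approx-0.57$, where $1-2r\approx0.28$. No sequence of tuning parameters allowed in Section 2 avoids the failure. By Proposition 1, it is caused by the algorithm and does not occur for the global minimizer.

Park & Liu (2011) obtained the interval $[-\log3,0]$ by setting the number of classes to two in a multicategory condition for Fisher consistency. In the present setting the algorithm is consistent at the two endpoints of this interval and at no interior point. The three values in their experiments, $0$, $-\log3$ and $-\log7$, all lie in the consistent set.

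### 4.3. Probability Estimation

Scheme 3 of Park & Liu (2011) follows Wang, Shen & Liu (2008). It gives classes $+1$ and $-1$ the weights $1-\pi$ and $\pi$, for each $\pi\in\{1/\nu,\dots,(\nu-1)/\nu\}$. Let $f_m^\pi$ be the weighted iterates. At a point $x$, let $\pi^*$ be the largest $\pi$ with $f_m^\pi(x)>0$, or $0$ if there is none. Let $\pi_*$ be the smallest $\pi$ with $f_m^\pi(x)<0$, or $1$ if there is none. The estimate is $\bar P_m(x)=(\pi^*+\pi_*)/2$.

**Theorem 3.** *Fix $\nu\ge2$. There is a constant $M$ such that, almost surely, the following hold for all large $n$.*

*(a) If $s\le-\log3$ or $s=0$, then $\sup_\Omega|\bar P_m-P|\le1/\nu$ for all $m\ge1$.*

*(b) Suppose $-\log3<s<0$, $0<P<1$, and the range of $\operatorname{logit}P$ has length greater than $|s|$. Define $\bar\pi$ by*

$$\operatorname{logit}\bar\pi=\min\left\{\min\operatorname{logit}P-\operatorname{logit}r,\ \ \max\operatorname{logit}P+s\right\}.$$

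*Then $\bar\pi>\min P$, and $\bar P_m\ge\bar\pi-1/(2\nu)$ on all of $\Omega$ for every $m\ge M/\varepsilon$.*

The failure in (b) needs no special shape of $P$. It occurs whenever the odds vary by a factor of three or more, and refining the grid of weights does not remove it.

## 5. EARLY STOPPING

Truncation spreads by a distance of order $\varepsilon$ per iteration. A short run therefore gives the pointwise local minimizer described in the Introduction.

**Theorem 4.** *Let $K\subset\Omega$ be compact and let $\eta>0$. There are constants $c>0$ and $m_0$ such that, almost surely, the following hold for all large $n$.*

*(a) If $P>1-q$ on $K$, then $\hat P_m\ge P-\eta$ on $K$ for $1\le m\le c/\varepsilon$.*

*(b) If $P>q$ on $K$, then $\hat P_m\ge1-\eta$ on $K$ for all $m>m_0$.*

*The same statements hold with $1-P$ and $1-\hat P_m$ in place of $P$ and $\hat P_m$. In particular, for every $s\le 0$, if $1\le m_n=o(1/\varepsilon)$, then $\mathcal E(f_{m_n})\to0$ almost surely.*

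Suppose $U^+$ contains a point with $P(x)<q$. The fitted probability there stays near $P(x)$ for $c/\varepsilon$ iterations and is near one after $M/\varepsilon$ iterations. The order $(n/\lambda)^{1/2}$ is thus sharp in both Theorem 1 and Theorem 4. Early stopping also recovers $P$ throughout the window $(1-q,q)$, which is wider than the window of the global minimizer whenever $s<0$.

## 6. EXAMPLES

The following limits are direct consequences of the theorems. In both examples $X$ is uniform on $[0,1]$.

**Example 1:** Take $s=-\log2$, so that $q=2/3$ and $r\approx0.391$. Let $P=0.4$ on $[0,0.9]$, and let $P$ rise linearly to $0.7$ at $x=1$. The PLR, the early-stopped RPLR and the global RPLR all attain the Bayes error, about $0.402$, in the limit. By Theorem 2, the d.c. algorithm run to convergence predicts $+1$ everywhere. Its error is $0.585$.

**Example 2:** Take the recommended value $s=-\log3$, so that $q=3/4$ and $r=1/2$. If $P(x)=0.3+0.44x$, both $C^+$ and $C^-$ are empty, and every $\hat P_m$ with $m\ge1$ estimates $P$ uniformly. If $P(x)=0.3+0.46x$, then $P$ exceeds $3/4$ near $x=1$. The limit is now one on the whole set $\{P>1/2\}$, which is more than half of the domain. It is still $P$ on $\{P<1/2\}$. In both cases the global minimizer gives limiting probabilities of zero and one only.

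## 7. DISCUSSION

We have shown that one criterion leads to three different estimands. Global minimization thresholds the class probability at $p^*$. A d.c. run with $1\ll m\ll1/\varepsilon$ thresholds it at $q$. A long run uses the levels $q$ and $r$ together with the connectivity of the level sets. For the models considered here, one should take $s\le-\log3$ or $s=0$, or else stop early.

Two questions remain open. Our proofs use the maximum principle for first-order penalties, so they do not cover cubic splines or the Gaussian kernel. Also, for $-\log3<s<0$, we have not determined the limit where truncation can arrive from both classes. We expect it to depend on the speeds of the two fronts.

## APPENDIX

Changing the signs of all labels replaces $f_m$ by $-f_m$ and $P$ by $1-P$. It therefore suffices to prove the lower bounds in Theorems 1 and 4. Define

$$B_p(u)=\begin{cases}p\,\sigma(u),&u<s,\\p,&s\le u\le-s,\\p+(1-p)\sigma(u),&u>-s.\end{cases}$$

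This function is nondecreasing in $u$, and it is affine and nondecreasing in $p$. Moreover, $z_i^m=B_{z_i}(f_m(x_i))$, and $W_p'=\sigma-B_p$ away from $\pm s$.

We treat the two models together. In Model 1, introduce cells of length $\delta=1/\lceil n(\lambda\log n)^{-1/2}\rceil$ and put $\omega=n\delta/\lambda$. In Model 2, put $\omega=0$. In both cases $\omega\to0$, $\delta/\varepsilon\to0$ and $n\delta^d/\log n\to\infty$.

Let $V$ be the set of cell centres. Put $\Delta f(v)=\delta^{-2}\sum\{f(v')-f(v)\}$, where the sum runs over the neighbours $v'\in V$ of $v$. In Model 2, let $w_v$ be the indicator of the cell of $v$. In Model 1, let $w_v$ be the piecewise linear interpolant on $V$ of the indicator of $v$, extended as a constant over each of the two end half-cells. Then $\sum_vw_v=1$ and $\int w_v=\delta^d$. Set

$$\hat\rho(v)=\frac{\sum_iw_v(x_i)}{n\delta^d},\qquad\beta_m(v)=\frac{\sum_iw_v(x_i)z_i^m}{\sum_iw_v(x_i)},\qquad\hat p=\beta_0,$$

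and define $T\phi=-\varepsilon^2\Delta\phi/\hat\rho+\sigma(\phi+\omega)$.

**Lemma 1.** *Almost surely, $\max_V(|\hat\rho-\rho|+|\hat p-P|)\to0$. On this event, for all large $n$ and all $m\ge0$, we have $|f_m-f_m(v)|\le\omega$ wherever $w_v>0$, and*

$$Tf_{m+1}\ge\beta_m\ge B_{\hat p}(f_m-\omega)\quad\text{on }V. \tag{8}$$

*Proof of Lemma 1.* By Bernstein's inequality, each of $\hat\rho(v)$ and $\hat\rho(v)\hat p(v)$ differs from its mean by more than a fixed $\gamma>0$ with probability at most $2\exp(-c_\gamma n\delta^d)$. Their means converge uniformly to $\rho$ and $\rho P$. A union bound and the Borel–Cantelli lemma give the first claim.

In Model 2, differentiating (2) with respect to $f(v)$ gives $Tf_{m+1}=\beta_m$. In Model 1, for every $w\in H^1$,

$$\lambda\int f_{m+1}'w'=\sum_iw(x_i)\{z_i^m-\sigma(f_{m+1}(x_i))\}.$$

Hence $\lambda f_{m+1}'(x)=\sum_{x_i>x}\{z_i^m-\sigma(f_{m+1}(x_i))\}$ almost everywhere. Thus $|f_{m+1}'|\le n/\lambda$, which gives the oscillation bound. For $w=w_v$ the left side of the display equals $-\lambda\delta\,\Delta f_{m+1}(v)$, and dividing by $n\delta\hat\rho(v)$ gives $Tf_{m+1}\ge\beta_m$.

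In both models, the second inequality in (8) follows by averaging $z_i^m\ge B_{z_i}(f_m(v)-\omega)$ with weights $w_v(x_i)$. ∎

We work on the event of Lemma 1 from now on, and the rest of the argument is deterministic. Let $D(x,h)=\{v\in V:|v-x|\le h\}$. Call a pair $(b,u_0)$ *admissible* if $b:\mathbb R\to[0,1]$ is nondecreasing, $b(u_0-)>\sigma(u_0)$, and

$$\int_u^{u_0}(b-\sigma)>0\quad\text{for every }u\in[-\infty,u_0).$$

**Lemma 2.** *Let $(b,u_0)$ be admissible. For every sufficiently small $R>0$ and every $x\in\Omega$, there is a constant $L$ with the following property for all large $n$, all $m\ge0$ and all $h\in[R,3R]$. Suppose $\beta_m\ge b(u_0-\omega)$ on $D(x,h+L\varepsilon)$. Then:*

*(a) $f_{m+1}\ge u_0$ on $D(x,h)$.*

*(b) If also $\beta_j\ge b(f_j-\omega)$ on $D(x,4R)$ for all $j>m$, then $f_{m+1+j}\ge u_0$ on $D(x,\min\{3R,\,h+j\varepsilon/L\})$ for all $j\ge0$.*

*Proof of Lemma 2. Step 1: a profile.* For an integer $k\ge1$, let

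$$b_k(u)=k\int_{u-2/k}^{u-1/k}b(w)1_{\{w\ge-k\}}\,dw,\qquad G(u)=b_k(u)-\sigma(u)-\frac{e^{u/2}}k,\qquad I(u)=\int_u^{u_0}G.$$

The function $b_k$ is Lipschitz and nondecreasing, and it vanishes for $u\le-k$. Also $b_k(u)\le b(u-1/k)$, and $b_k(u)\to b(u-)$ as $k\to\infty$.

Choose $u_1<u_0$ with $b(u_1-)>\sigma(u_0)$. For large $k$ we have $G\ge b_k(u_1)-\sigma(u_0)-e^{u_0/2}/k>0$ on $[u_1,u_0]$. By admissibility, $\gamma=\inf_{u\le u_1}\int_u^{u_0}(b-\sigma)$ is positive. Choose $u_2<u_1$ with $\int_{-\infty}^{u_2}\{\sigma(u)+e^{u/2}\}\,du<\gamma/2$. By bounded convergence, $\int_{u_2}^{u_0}|G-(b-\sigma)|<\gamma/2$ for large $k$. Then $I>\gamma/2$ on $[u_2,u_1]$, and hence $I>0$ on $(-\infty,u_0)$.

Fix such a $k$. There is a constant $c_1$ with $|G(u)|+|G'(u)|\le c_1e^{u/2}$ for almost every $u\le u_0$. In particular, $I$ is bounded. Define $\Phi(\xi)=u_0$ for $\xi\ge0$, and for $\xi<0$ define $\Phi(\xi)$ by

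$$\int_{\Phi(\xi)}^{u_0}\{2I(u)\}^{-1/2}\,du=-\xi.$$

The integral converges at $u_0$ because $G(u_0)>0$, and diverges at $-\infty$ because $I$ is bounded. Thus $\Phi$ is nondecreasing and continuously differentiable, $\Phi(-\infty)=-\infty$, and $\Phi'=\{2I(\Phi)\}^{1/2}$ is bounded. We have $\Phi''=-G(\Phi)$ for $\xi<0$, and $\Phi''=0\ge-G(\Phi)$ for $\xi>0$. Taylor's formula gives a constant $c_2$ such that, for $|\zeta|\le1$ and $u=\Phi(\xi)$,

$$\Phi(\xi+\zeta)-\Phi(\xi)\ge\Phi'(\xi)\zeta-\tfrac12\zeta^2\{G(u)+c_2|\zeta|e^{u/2}\}. \tag{9}$$

*Step 2: a subsolution.* By uniform continuity, take $R$ so small that $|\rho(x)/\rho(v)-1|\le1/(4kc_1)$ whenever $|v-x|\le4R$. Put $\kappa=2d/R$ and

$$\psi_h(v)=\rho(x)^{1/2}\,\frac{e^{\kappa(h-|v-x|)}-1}{\kappa},\qquad\phi_h=\Phi(\psi_h/\varepsilon).$$

Then $\phi_h\le u_0$, with equality on $D(x,h)$. We claim that, for all large $n$ and all $h\in[R,3R]$,

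$$T\phi_h<b_k(\phi_h)\quad\text{on }V. \tag{10}$$

A lattice neighbour $v'$ of $v$ that lies outside $\Omega$ is the reflection of $v$ in a face of $\Omega$. It satisfies $|v'-x|\ge|v-x|$, so $\phi_h(v')\le\phi_h(v)$. Therefore $\Delta\phi_h(v)$ is at least the corresponding sum over all $2d$ lattice neighbours.

Suppose $|v-x|\ge R/2$. The ordinary Laplacian of $\psi_h$ at $v$ equals

$$\rho(x)^{1/2}e^{\kappa(h-|v-x|)}\left\{\kappa-\frac{d-1}{|v-x|}\right\},$$

which is bounded below by a positive constant. The derivatives of $\psi_h$ up to order three are bounded near such points. So for large $n$ the $2d$ increments $\zeta=\{\psi_h(v')-\psi_h(v)\}/\varepsilon$ satisfy

$$\zeta=O(\delta/\varepsilon),\qquad\sum\zeta\ge0,\qquad\tfrac12\sum\zeta^2=(\delta/\varepsilon)^2\{|\nabla\psi_h(v)|^2+o(1)\}.$$

Write $u=\phi_h(v)$ and $A(v)=e^{2\kappa(h-|v-x|)}\rho(x)/\rho(v)$. Summing (9), and using $\sigma(u+\omega)-\sigma(u)=o(1)e^{u/2}$, we obtain, uniformly in $v$ and $h$,

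$$T\phi_h(v)\le A(v)G(u)+\sigma(u)+o(1)e^{u/2}. \tag{11}$$

Choose $\alpha\in(0,R/2)$ so that $|A(v)-1|\le1/(2kc_1)$ whenever $\big||v-x|-h\big|\le\alpha$. There are three cases.

- If $|v-x|<h-\alpha$, then $\phi_h=u_0$ at $v$ and its neighbours. Since $G(u_0)>0$, we have $T\phi_h(v)=\sigma(u_0+\omega)<b_k(u_0)$ for large $n$.
- If $\big||v-x|-h\big|\le\alpha$, the right side of (11) is at most $b_k(u)-\{1/(2k)-o(1)\}e^{u/2}$.
- If $|v-x|>h+\alpha$, then $u\to-\infty$ uniformly. Hence $G(u)\le-e^{u/2}/k$ and $\sigma(u)=o(1)e^{u/2}$. Since $A$ is bounded away from zero, the right side of (11) is negative.

This proves (10).

*Step 3: comparison.* For any $j\ge0$ and $h\in[R,3R]$,

$$\beta_j\ge b_k(\phi_h)\text{ on }V\quad\Longrightarrow\quad f_{j+1}\ge\phi_h\text{ on }V. \tag{12}$$

Indeed, if $f_{j+1}-\phi_h$ had a negative minimum at $v$, then $\Delta f_{j+1}(v)\ge\Delta\phi_h(v)$. By (8) and (10), this would give $\beta_j(v)\le Tf_{j+1}(v)\le T\phi_h(v)<b_k(\phi_h(v))$, a contradiction.

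For fixed $L$ and large $n$, we have $\psi_h/\varepsilon\le-\rho(x)^{1/2}L/2$ outside $D(x,h+L\varepsilon)$. Also $|\phi_{h'}-\phi_h|=O(|h'-h|/\varepsilon)$. We can therefore choose $L$ so that $b_k(\phi_h)=0$ outside $D(x,h+L\varepsilon)$, and so that $|\phi_{h'}-\phi_h|\le1/(2k)$ whenever $|h'-h|\le\varepsilon/L$. Take $n$ so large that $\omega\le1/(2k)$ and $L\varepsilon\le R$.

Since $b_k(\phi_h)\le b(u_0-\omega)$ and $\beta_m\ge0$, the hypothesis and (12) give $f_{m+1}\ge\phi_h$. This proves (a).

For (b), suppose $j>m$ and $f_j\ge\phi_h$, and put $h'=\min(3R,h+\varepsilon/L)$. On $D(x,4R)$,

$$\beta_j\ge b(f_j-\omega)\ge b(\phi_{h'}-1/k)\ge b_k(\phi_{h'}),$$

and elsewhere $b_k(\phi_{h'})=0$. So $f_{j+1}\ge\phi_{h'}$ by (12), and induction completes the proof. ∎

**Lemma 3.** *For $0<p<1$, the pair $(b,u_0)$ is admissible in each of the following cases:*

*(i) $b\equiv p$ and $\sigma(u_0)<p$;*

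*(ii) $b=B_p$, $1-p_2<p<q$, and $u_0\in(s,\operatorname{logit}p)$ is close enough to $\operatorname{logit}p$;*

*(iii) $b=B_p$, $p>\max(p_2,1/2)$, and $u_0$ is large enough;*

*(iv) $b=\max(B_p,p)$, $p>p_2$, and $u_0$ is large enough.*

*Proof of Lemma 3.* Case (i) is immediate, and so is $b(u_0-)>\sigma(u_0)$ in the other cases. In (ii) and (iii), $\int_u^{u_0}(b-\sigma)=W_p(u)-W_p(u_0)$.

In (ii), $\operatorname{logit}p\in(s,-s)$, and $H(p)=H(1-p)<pt$ by (3). The function $W_p$ is at least $pt$ on $[-\infty,s]$ and decreases strictly to $H(p)$ on $[s,\operatorname{logit}p]$. So any $u_0\in(s,\operatorname{logit}p)$ with $W_p(u_0)<pt$ will do.

In (iii), $W_p\ge\min\{pt,H(p)\}>(1-p)t$ on $[-\infty,-s]$, while $W_p$ decreases strictly to $(1-p)t$ on $[-s,\infty)$.

In (iv), replace $W_p$ by $pl(u)+(1-p)g_s(-u)$, whose derivative is $\sigma-b$. This function is at least $H(p)>(1-p)t$ on $[-\infty,-s]$ and equals $W_p$ on $[-s,\infty)$. ∎

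We say that a statement holds *near $x$* if it holds on $D(x,R)$, for some nonrandom $R>0$ and all large $n$. When it is asserted for all $m$ in a set, neither $R$ nor the lower bound on $n$ depends on $m$. We use three facts repeatedly. The first follows from Lemmas 2(a) and 3(i), and the other two from Lemma 1.

**(F1)** If $\beta_m\ge p$ near $x$ for all $m$ in some set, and $p'<p$, then $\sigma(f_{m+1}-\omega)\ge p'$ near $x$ for those $m$.

**(F2)** If $p<P(x)$, then $\hat p\ge p$ and $\beta_m\ge B_p(f_m-\omega)$ near $x$ for all $m$.

**(F3)** For fixed $u>s$ and large $n$, $f_m(v)\ge u$ implies $\beta_m(v)\ge\hat p(v)$.

**Lemma 4.** *Let $q<p<P(x)$. For each fixed $m\ge0$, both $\beta_m$ and $\sigma(f_{m+1}-\omega)$ are at least $1-(1-p)^{m+1}$ near $x$. Moreover, for every $u_0$ there is an $m_0$ such that $f_m\ge u_0$ near $x$ for all $m>m_0$.*

*Proof of Lemma 4.* We use induction on $m$, simultaneously for all $p\in(q,P(x))$. The bound on $\beta_0$ holds by (F2). The bound on $\beta_m$ for a slightly larger $p$ gives the bound on $f_{m+1}$, by (F1). That bound exceeds $q$, so $f_{m+1}-\omega>-s$ near $x$. By (F2),

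$$\beta_{m+1}\ge p+(1-p)\{1-(1-p)^{m+1}\}=1-(1-p)^{m+2}$$

near $x$, which completes the induction.

For the last claim, increase $u_0$ until Lemma 3(iii) applies. Since $B_p(u_0)<1$, there is an $m_0$ with $\beta_{m_0}\ge B_p(u_0)$ near $x$. Now apply Lemma 2(b) and (F2). ∎

**Lemma 5.** *The set $C^-$ is closed. If $x\notin C^-$, then $\beta_m\ge\hat p$ near $x$ for all $m\ge0$.*

*Proof of Lemma 5.* First let $P(x)>1-r=\min(1-p_2,q)$. We show that, for some $u>s$,

$$f_m\ge u\quad\text{near }x\text{ for all }m\ge1. \tag{13}$$

If $P(x)>q$, this follows from Lemma 4, whose first part covers $1\le m\le m_0$. Otherwise choose $p$ with $1-p_2<p<P(x)\le q$, and choose $u_0$ as in Lemma 3(ii). Then $\beta_0\ge p=B_p(u_0)$ near $x$, so Lemma 2(b) and (F2) give (13). By (F3), the bound on $\beta_m$ follows for such $x$.

Now let $x\in F\setminus C^-$, where $F=\{P\le1-r\}$. The component of $x$ in $F$ misses the compact set $F_0=\{P\le1-q\}\subset F$. In a compact metric space, each component is the intersection of the open-and-closed sets containing it (Engelking, 1989, Section 6.1). So $F$ is a disjoint union of compact sets $F_1\ni x$ and $F_2\supset F_0$. Then $C^-\subset F_2$, which shows that $x$ is not in the closure of $C^-$. Hence $C^-$ is closed.

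Choose $\tau>0$ so that $N=\{x'\in\Omega:\operatorname{dist}(x',F_1)\le2\tau\}$ misses $F_2$. Then $P>1-q$ on $N$. On the compact shell $N'=\{x'\in N:\operatorname{dist}(x',F_1)\ge\tau\}$ we have $P>1-r$. By (13) and a finite cover, there is $u>s$ such that $f_m\ge u$ on $V\cap N'$ for all $m\ge1$ and all large $n$. We may decrease $u$ so that also $\sigma(u)<\min_NP$.

We show by induction that $\beta_m\ge\hat p$ on $V\cap N$. This holds for $m=0$. Suppose it holds for $m$, and let $v$ minimize $f_{m+1}$ over $V\cap N$. If $f_{m+1}(v)<u$, then $v\notin N'$, so all neighbours of $v$ lie in $N$ and $\Delta f_{m+1}(v)\ge0$. Then (8) gives $\sigma(u+\omega)\ge\hat p(v)$, which is false for large $n$. Thus $f_{m+1}\ge u$ on $V\cap N$, and (F3) completes the induction. ∎

By Lemma 1, a lower bound on $f_m(v)-\omega$ is a lower bound on $f_m$ over the cell of $v$. Since $K$ is compact and $P$ is continuous, it suffices to prove Theorems 1 and 4 near each $x\in K$.

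*Proof of Theorem 1.* Part (a) follows from Lemma 5, (F2) and (F1).

For (b), let $x\in U^+$. The set $\{P>r\}\setminus C^-$ is open in $\Omega$, so its components are path connected. It therefore contains a path $\Gamma$ from a point $a_0$ with $P(a_0)>q$ to $x$. Choose $p\in(r,\min_\Gamma P)$, let $b=\max(B_p,p)$, and take any $u_0$ large enough for Lemma 3(iv). By Lemma 5, (F2) and compactness, $\beta_m\ge b(f_m-\omega)$ for all $m$ at the nodes in a fixed neighbourhood of $\Gamma$. By Lemma 4, there is an $m_0$ with $\beta_{m_0}\ge b(u_0)$ near $a_0$.

Take $R$ so small that Lemma 2 applies and these two bounds hold within distance $4R$ of $\Gamma$ and of $a_0$, respectively. Choose points $a_0,a_1,\dots,a_\ell=x$ on $\Gamma$ with consecutive distances at most $R$. Lemma 2(b) with $h=R$ gives $f_m\ge u_0$ on $D(a_0,3R)$ for all $m\ge m_1$, where $m_1=m_0+O(1/\varepsilon)$. Hence $\beta_{m_1}\ge b(u_0-\omega)$ on $D(a_1,2R)$, and Lemma 2(b) applies at $a_1$.

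The number of points does not depend on $n$. Repeating the argument therefore gives $f_m\ge u_0$ near $x$ for all $m\ge M/\varepsilon$, for some constant $M$. Since $u_0$ can be arbitrarily large, (b) follows. ∎

*Proof of Theorem 2.* For $\gamma>0$, the compact set $\{P\ge\max(1-r,1/2)+\gamma\}$ misses $C^-$. By Theorem 1(a), $f_m>0$ on this set for all $m\ge1$ and all large $n$. By symmetry, $f_m$ can disagree with the Bayes rule only where $|2P-1|\le(1-2r)_++2\gamma$. The excess error is the integral of $|2P-1|\rho$ over the set of disagreement, so (7) follows.

If $\min P>r$ and $\max P>q$, then $C^-=\emptyset$ and $U^+=\Omega$. Theorem 1(b) gives $f_m>0$ on $\Omega$, so $\mathcal E(f_m)=\int(1-2P)_+\rho$. When $r<1/2$, choose such a $P$ equal to $r+\gamma$ outside a set of probability at most $\gamma$. The excess error is then at least $(1-\gamma)(1-2r-2\gamma)$. This proves sharpness, and (5) gives the last assertion. ∎

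*Proof of Theorem 3.* Insert the class weights in the sums that define $\hat\rho$ and $\beta_m$. Lemma 1 then holds with $\rho$ and $P$ replaced by

$$\rho_\pi=\{(1-\pi)P+\pi(1-P)\}\rho,\qquad P_\pi=\frac{(1-\pi)P}{(1-\pi)P+\pi(1-P)}.$$

The proof of Theorem 1 uses only continuity and positivity of the density. So that theorem applies to $f_m^\pi$ and $P_\pi$.

If $r\ge1/2$, it follows as in the proof of Theorem 2 that $f_m^\pi$ has the sign of $P-\pi$ wherever $|P-\pi|\ge1/(2\nu)$. Hence

$$-\frac3{2\nu}\le\pi^*-P\le\frac1{2\nu},\qquad-\frac1{2\nu}\le\pi_*-P\le\frac3{2\nu},$$

which gives (a).

In (b), both terms in the definition of $\bar\pi$ exceed $\min\operatorname{logit}P$, so $\bar\pi>\min P$. Since $\operatorname{logit}P_\pi=\operatorname{logit}P-\operatorname{logit}\pi$, every $\pi<\bar\pi$ satisfies $\min P_\pi>r$ and $\max P_\pi>q$. For the finitely many such $\pi$ in the grid, Theorem 1(b) gives $f_m^\pi>0$ on $\Omega$ when $m\ge M/\varepsilon$. Thus $\pi_*\ge\bar\pi$ and $\pi^*\ge\bar\pi-1/\nu$. ∎

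*Proof of Theorem 4.* Part (b) is contained in Lemma 4. For (a), let $P(x)>1-q$. Choose $u_0>s$ and $p$ with $P(x)-\eta/2<\sigma(u_0)<p<P(x)$. Apply Lemma 2 with $b\equiv p$, taking $R$ so small that $\hat p\ge p$ on $D(x,3R)$ for large $n$.

Put $h_m=3R-mL\varepsilon$, so that $\beta_0\ge p$ on $D(x,h_0)$. If $\beta_m\ge p$ on $D(x,h_m)$ and $h_{m+1}\ge R$, Lemma 2(a) gives $f_{m+1}\ge u_0$ on $D(x,h_{m+1})$. By (F3), $\beta_{m+1}\ge p$ on that set. Hence $f_m\ge u_0$ on $D(x,R)$ for $1\le m\le2R/(L\varepsilon)$, which proves (a).

Finally, $1-q\le1/2$. So (a) and its mirror image give the Bayes sign on $\{|P-1/2|\ge\gamma\}$ for each $\gamma>0$, and consistency follows. ∎

*Proof of Proposition 1.* Since $Q(\tilde f)\le Q(0)+o(n)$, we have $J(\tilde f)=O(n/\lambda)$. In Model 1, the Cauchy–Schwarz inequality shows that $\tilde f$ varies by $O(\omega^{1/2})$ on each set $\{w_v>0\}$. In Model 2 it is constant there. As $g_s$ is bounded and Lipschitz, Lemma 1 gives

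$$\frac1n\sum_ig_s(y_i\tilde f(x_i))=\delta^d\sum_{v\in V}\rho(v)W_{P(v)}(\tilde f(v))+o(1)=\int W_P(\tilde f)\rho+o(1).$$

For a fixed smooth $f$, replaced in Model 2 by its values at the cell centres, $J(f)$ is bounded and $Q(f)/n\to\int W_P(f)\rho$. The infimum of this integral over smooth $f$ is $\int(\min W_P)\rho$, by bounded convergence. Thus $W_P(\tilde f)\to\min W_P$ in $L^1$.

Each $W_p$ is continuous on $[-\infty,\infty]$. Every subsequence therefore has a further subsequence along which, for almost every $x$, all limit points of $\tilde f(x)$ minimize $W_{P(x)}$. These minimizers have the Bayes sign where $P\ne1/2$, and they equal $\operatorname{logit}P^*$ where $P^*$ is defined. Both claims follow. ∎
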